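# Exact Resolvability of an Unknown Channel in Presence of Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an encoder with causal noiseless feedback can produce an i.i.d. string of prescribed law at the output of a discrete memoryless channel that it does not know. All transition probabilities are assumed positive. To a compact family of channels we associate a single-letter set of output laws, defined through entrywise geometric means of the channels. For every law in the interior of this set, the output that follows a discarded warm-up can be made *exactly* i.i.d. forever, whichever channel of the family is in force. The length of the warm-up has exponential tails. For laws outside the set this is impossible, and we find the exponent at which the worst-case likelihood ratio to the product measure must grow. The set can be strictly smaller than the set of laws that each channel of the family can produce. This loss disappears if we ask only for finite divergence: a single encoder keeps the divergence bounded in the output length, over each channel whose rows have the target in the interior of their convex hull. In both constructions the number of coin flips per channel use is within any prescribed $\varepsilon>0$ of the resolution of the true channel.

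## I. Introduction

Let $W$ be a discrete memoryless channel from $\mathcal U$ to $\mathcal V$, driven by an encoder that tosses fair coins and wants the output to look i.i.d. with law $P_V$. The least number of coin flips per channel use that makes $D(P_{V^n}\|P_V^n)$ vanish is the *resolution* [1]–[3]

$$R^*(W)=\min_{P:\;PW=P_V} I(P,W). \tag{1}$$

Bastani Parizi and Telatar [4] let the encoder see the past outputs. They showed that the resolution is unchanged. They also showed that, for a binary symmetric channel (BSC) and a uniform target, variable-length codes improve on the random-coding exponent.

Their encoder has a further property. It stops according to the observed fraction of flips, so it can be run without knowing the crossover probability, as can the channel codes of [5]. This works because a uniform input gives a uniform output on every BSC. For any other target, the correct input law depends on the channel. *Can feedback then replace knowledge of the channel?*

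Existing tools do not settle this. Without feedback the average input law $\bar P$ does not depend on $W$, and $D(P_{V^n}\|P_V^n)\ge nD(\bar PW\|P_V)$. Accordingly, the universal resolvability codes of [6] fix the input law and let the target move with the channel. With feedback one can estimate $W$, but the estimate is never exact, and in comparable adaptive problems the accumulated cost grows like $\log n$ [7], [8]. A Bernoulli factory [9], [10] can draw the correct input exactly, but each draw consumes channel uses that would themselves appear in the output.

We show that the cost of ignorance can be paid once. For the targets in the interior of an explicit set, the output after a finite warm-up can be exactly i.i.d., and outside that set it cannot (Theorems 2 and 3). The total divergence can be kept finite over every positive channel whose small perturbations can all produce the target (Theorem 4). In both cases the rate is arbitrarily close to $R^*(W)$. To our knowledge, no earlier work obtains an exactly i.i.d. output, or bounded divergence, when the correct input law is unknown.

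The idea comes from Burke's theorem [11], [12]: the departures from a stationary queue have the law of the arrivals, whatever the service rate. For a binary channel, one can keep a counter that gains a privately drawn $P_V$-symbol and loses the channel output at each step, and choose the input by the sign of the counter. That argument rests on the reversibility of birth–death chains, which is lost for larger alphabets. We replace it by a polynomial identity derived from Cramer's rule.

The encoder's state acts as a catalyst: it carries information about $W$ and is restored after each use. Geometric means govern catalytic comparison of statistical experiments as well [13], [14], and our converse uses the same quantity, the Hellinger transform. Those works involve neither a controlled input nor a prescribed output, and we do not use their theorems.

## II. Preliminaries

### A. Notation

The alphabets are finite, $|\mathcal V|\ge2$, and $d=|\mathcal U||\mathcal V|$. A *channel* is a row-stochastic matrix $W=(W_{uv})$ with **strictly positive entries**, and $W_u$ is its $u$th row. Distributions are row vectors, and vector inequalities are componentwise. The target $P_V$ has full support, and $p_*=\min_vP_V(v)$. We write $\log$ for the binary logarithm and $\|\cdot\|$ for the Euclidean norm.

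For a positive $\mathcal U\times\mathcal V$ matrix $x$ and $t\in\mathbb Z^{\mathcal U\times\mathcal V}=\mathbb Z^d$, put

$$x^t=\prod_{u,v}x_{uv}^{t_{uv}},\qquad s_u(x)=\sum_v x_{uv}.$$

The unit vectors of $\mathbb Z^d$ are $e_{uv}$. The *table* of the first $n$ channel uses is $T_n=\sum_{i\le n}e_{U_iV_i}$.

A channel is *regular* if $P_V$ lies in the interior, relative to the probability simplex, of the convex hull of its rows. Equivalently, every sufficiently close channel can produce $P_V$. A regular channel has rank $|\mathcal V|$.

### B. Resolvability over an Unknown Channel

Since the output is to continue forever, we give the encoder a tape of coin flips in place of the fixed supply in [4].

**Definition 1.** Before each channel use, an *encoder* reads an almost surely finite number of fair coin flips. It chooses the input as a function of the flips read so far and the past outputs. It does not depend on $W$. If $K_n$ flips are read for the first $n$ inputs, its *rate under $W$* is $\limsup_n \mathbb E_W[K_n]/n$.

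For every encoder,

$$\mathbb P_W(u^n,v^n)=\sigma(u^n\|v^{n-1})\,W^{t}, \tag{2}$$

where $t$ is the table of $(u^n,v^n)$. Here $\sigma(u^n\|v^{n-1})$ is the probability that the encoder answers $v^{n-1}$ with $u^n$, and it does not depend on $W$.

Any known distribution can be sampled exactly from the tape [16]. The mean number of flips is at most the entropy plus two. For a distribution on $\mathcal U$, more than $k$ flips are needed with probability at most $|\mathcal U|2^{-k}$.

**Definition 2.** Let $\mathcal W$ be a family of channels. An encoder is *perfect* over $\mathcal W$ if it ends a *warm-up* at a time $\tau$, determined by the flips and outputs it has seen, such that under every $W\in\mathcal W$ the time $\tau$ is almost surely finite and $V_{\tau+1},V_{\tau+2},\dots$ are i.i.d. with law $P_V$.

An encoder is *dominated* over $\mathcal W$ if there is a $C<\infty$ with $\mathbb P_W(v^n)\le C\,P_V^n(v^n)$ for all $W\in\mathcal W$, all $n$ and all $v^n$. Here nothing is discarded.

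For a nonempty compact family $\mathcal W$, let $\Theta=\operatorname{conv}\{\ln W:W\in\mathcal W\}$ and $\mathcal G=\exp\Theta$, with $\ln$ and $\exp$ taken entrywise. Thus $\mathcal G$ is the compact set of weighted geometric means of channels in $\mathcal W$. By the inequality of arithmetic and geometric means, $s_u(x)\le1$ on $\mathcal G$. Define

$$\mathcal P(\mathcal W)=\{Q:\ \text{for every }x\in\mathcal G\text{ there is a distribution }P\text{ with }Px\le Q\}, \tag{3}$$

where $Q$ ranges over distributions on $\mathcal V$, and

$$\Gamma=\max_{x\in\mathcal G}\ \min_P\ \max_v\ \frac{(Px)_v}{P_V(v)} . \tag{4}$$

We have $\Gamma\ge1$, with equality exactly when $P_V\in\mathcal P(\mathcal W)$.

## III. Results

The first result transfers the converse of [4] to our model and fixes the benchmark.

**Theorem 1.** *Suppose that under $W$ an encoder is perfect, or satisfies $D(P_{V^n}\|P_V^n)=o(n)$. Then its rate under $W$ is at least $R^*(W)$.*

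**Theorem 2.** *Let $\mathcal W$ be a nonempty compact family of channels.*

*(a) Let $P_V$ be in the interior of $\mathcal P(\mathcal W)$, and let $\varepsilon>0$. There is a perfect encoder over $\mathcal W$ with $\sup_{W\in\mathcal W}\mathbb P_W(\tau>n)\le Ce^{-cn}$ for some $C,c>0$. There is also a dominated encoder. Both have rate at most $R^*(W)+\varepsilon$ under every $W\in\mathcal W$. If $|\mathcal U|=|\mathcal V|$, their rate is exactly $R^*(W)$.*

*(b) If $P_V\notin\mathcal P(\mathcal W)$, no encoder of any rate is perfect or dominated over $\mathcal W$.*

**Theorem 3.** *For every nonempty compact family $\mathcal W$, with no constraint on the rate,*

$$\lim_{n\to\infty}\frac1n\log\ \inf_{\text{encoders}}\ \max_{W\in\mathcal W,\ v^n}\frac{\mathbb P_W(v^n)}{P_V^n(v^n)}=\log\Gamma .$$

**Theorem 4.** *Every regular channel has a compact neighbourhood $\mathcal W$ such that $P_V$ is in the interior of $\mathcal P(\mathcal W)$. Moreover, for every $\varepsilon>0$ there is one encoder which, under every regular channel $W$, has rate at most $R^*(W)+\varepsilon$ and satisfies*

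$$\sup_n D(P_{V^n}\|P_V^n)<\infty,\qquad \lim_{m\to\infty}\ \sup_{n>m}D\big(P_{V_{m+1}^n}\big\|P_V^{n-m}\big)=0 .$$

*If $|\mathcal U|=|\mathcal V|$, its rate is exactly $R^*(W)$.*

*Remark.* Let $q=P_V(1)$. A geometric mean of BSCs has the form $x=\begin{pmatrix}a&b\\b&a\end{pmatrix}$. Some $P$ satisfies $Px\le P_V$ if and only if $\min(a,b)\le q\le1-\min(a,b)$.

Suppose the crossover probability $p$ is unknown in $[p_0,p_1]\subset(0,\frac12)$. Then $\mathcal P(\mathcal W)$ is the interval $p_1\le q\le1-p_1$. Every $q$ strictly inside it can be generated perfectly at rate $h_2(q)-h_2(p)$, where $h_2$ is the binary entropy function and $p$ is the true crossover probability.

Suppose instead that the crossover probability is either $p$ or $1-p$, with $p<\frac12$. Then $ab=p(1-p)$, and $\mathcal P(\mathcal W)$ is the interval

$$\sqrt{p(1-p)}\le q\le 1-\sqrt{p(1-p)} .$$

For $p=0.1$, either channel alone can produce any $q\in[0.1,0.9]$. When it is not known which is in force, perfect generation is possible for $q\in(0.3,0.7)$ and impossible outside $[0.3,0.7]$. Finite divergence is possible for all $q\in(0.1,0.9)$.

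## IV. Proofs

### A. Proof of Theorem 1

**Lemma 1.** *Let $C\ge1$, and let $\tau$ be a random time such that $\mathbb P(\tau=m,V^n=v^n)\le C\,P_V^{n-m}(v_{m+1}^n)$ for all $m<n$ and all $v^n$. With $\tau'=\min(\tau,n)$,*

$$D(P_{V^n}\|P_V^n)\le\log C+H(\tau')+\mathbb E[\tau']\log(1/p_*).$$

*Proof.* For every $m\le n$ we have $\mathbb P(\tau'=m,V^n=v^n)\le Cp_*^{-m}P_V^n(v^n)$. By convexity,

$$D(P_{V^n}\|P_V^n)\le\sum_m\mathbb P(\tau'=m)\,D(P_{V^n|\tau'=m}\|P_V^n)\le\sum_m\mathbb P(\tau'=m)\log\frac{Cp_*^{-m}}{\mathbb P(\tau'=m)} .\qquad\blacksquare$$

A perfect encoder satisfies the hypothesis of Lemma 1 with $C=1$, and $\mathbb E[\tau']=o(n)$. So in both cases of the theorem, $D_n:=D(P_{V^n}\|P_V^n)=o(n)$.

Let $\omega$ be the string of flips read for the first $n$ inputs. The pair $(\omega,V^n)$ has probability $2^{-K_n}W^{T_n}$, so

$$H(V^n)\le H(\omega,V^n)=\mathbb E[K_n]+\sum_{i\le n}H(V_i|U_i).$$

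If $\bar P_n$ is the average input law, this rearranges to

$$\mathbb E[K_n]\ge n\sum_u\bar P_n(u)D(W_u\|P_V)-D_n .$$

Since $nD(\bar P_nW\|P_V)\le D_n$, every limit point $P$ of $(\bar P_n)$ satisfies $PW=P_V$. For such $P$,

$$\sum_uP(u)D(W_u\|P_V)=I(P,W)\ge R^*(W).\qquad\blacksquare$$

### B. Proof of Theorem 2(b)

Let $x=\prod_jW_j^{\alpha_j}$ be an entrywise geometric mean that attains the maximum in (4), with $W_j\in\mathcal W$. Given any encoder, define

$$\Phi(v^n)=\sum_{u^n}\sigma(u^n\|v^{n-1})\prod_{i\le n}x_{u_iv_i}.$$

For each $v^n$ there is a distribution $P$ such that $\Phi(v^nv)=\Phi(v^n)(Px)_v$ for all $v$. Hence some $v$ gives $\Phi(v^nv)\ge\Gamma P_V(v)\Phi(v^n)$. Choosing the outputs one at a time, we obtain a string with $\Phi(v^n)\ge\Gamma^nP_V^n(v^n)$.

By (2) and Hölder's inequality, $\Phi(v^n)\le\prod_j\mathbb P_{W_j}(v^n)^{\alpha_j}$. Therefore

$$\max_{W\in\mathcal W,\ v^n}\frac{\mathbb P_W(v^n)}{P_V^n(v^n)}\ge\Gamma^n . \tag{5}$$

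When $\Gamma>1$, no encoder is dominated.

Suppose a perfect encoder exists. Fix one finite history of flips and outputs at which it ends its warm-up. The channels are positive and $\mathcal W$ is compact, so this history has probability at least some $c>0$ under every $W\in\mathcal W$. The continuation of the encoder after this history is itself an encoder. Its output law satisfies $c\,\mathbb P_W(v^n)\le P_V^n(v^n)$, so it is dominated, a contradiction. $\blacksquare$

### C. Proof of Theorem 2(a)

We first find polynomials that express a balance of probability. We then turn them into positive weights on $\mathbb Z^d$, which define the encoder. Passing from pointwise to global positive solutions of a polynomial linear system is a familiar device; compare [15].

**Lemma 2.** *Under the hypotheses of Theorem 2(a), there are real polynomials $a_u(x)$ and $b_{uv}(x)$, positive on $\mathcal G$, such that for every $v$, identically in $x\in\mathbb R^d$,*

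$$\frac1{P_V(v)}\sum_u a_u\,x_{uv}+\sum_u b_{uv}=\sum_u a_u+\sum_u s_u\,b_{uv}. \tag{6}$$

*For $W\in\mathcal W$, the distribution $P^W(u)\propto a_u(W)$ satisfies $P^WW=P_V$ and $I(P^W,W)\le R^*(W)+\varepsilon$.*

*Proof.* For each $x_0\in\mathcal G$ we construct a polynomial solution of (6) that is positive at $x_0$.

*Case 1: $x_0$ is stochastic.* In (3), $Px_0\le Q$ forces $Px_0=Q$. So $x_0$ is regular, and some strictly positive $P$ satisfies $Px_0=P_V$. Mixing $P$ with a minimizer in (1), we may assume $I(P,x_0)<R^*(x_0)+\varepsilon/2$.

Let $G_0$ be a left inverse of $x_0$, and put $G=G_0+\mathbf 1(P-P_VG_0)$, where $\mathbf 1$ is the all-one column. Then $Gx_0$ is the identity and $P_VG=P$. Define

$$a(x)=P_V\operatorname{adj}(Gx)\,G,\qquad b_{uv}=a_u .$$

Then $a(x_0)=P$ and $a(x)\,x=\det(Gx)P_V$. Summing the last identity over $v$ gives $\sum_ua_us_u=\det(Gx)$. Both sides of (6) therefore equal $\det(Gx)+\sum_ua_u$.

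*Case 2: some $s_u(x_0)<1$.* We claim that some strictly positive $P$ satisfies $Px_0<P_V$. Otherwise, the minimax theorem gives a probability column $\lambda$ with $(x_0\lambda)_u\ge P_V\lambda$ for all $u$. Every $Q\in\mathcal P(\mathcal W)$ then has $Q\lambda\ge P_V\lambda$. As $P_V$ is an interior point, $\lambda$ must be constant. This gives $s_u(x_0)\ge1$ for all $u$, a contradiction.

With this $P$, define

$$a_u(x)=P(u)\sum_{u'}\big(1-s_{u'}(x)\big),\qquad b_{uv}(x)=1-\frac{(Px)_v}{P_V(v)} .$$

These are positive at $x_0$. They solve (6), which can be written as $\sum_u(1-s_u)b_{uv}=\sum_ua_u\big(1-x_{uv}/P_V(v)\big)$.

*Gluing.* Each $x_0$ has a relatively open neighbourhood in $\mathcal G$ on which its solution is positive and on which every $W\in\mathcal W$ satisfies

$$\sum_ua_u(W)\big[D(W_u\|P_V)-R^*(W)-\varepsilon/2\big]\le0 . \tag{7}$$

In Case 1, this holds because the inequality is strict at $x_0$ and $R^*$ is lower semicontinuous, by compactness of the simplex. In Case 2, the $a_u$ vanish on $\mathcal W$, so the neighbourhood contains no point of $\mathcal W$.

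Take a finite subcover, with solutions $\xi_j$ and a subordinate continuous partition of unity $(\varphi_j)$. Then $\sum_j\varphi_j\xi_j$ is positive on $\mathcal G$ and satisfies (7). Replace the $\varphi_j$ by polynomials that are uniformly close to them on $\mathcal G$. The result solves (6) identically, because (6) is linear. If the approximation is close enough, it is positive on $\mathcal G$ and satisfies (7) with $\varepsilon$ in place of $\varepsilon/2$.

At a stochastic $W$, (6) reads $P^WW=P_V$. The bound on $I(P^W,W)$ follows. $\blacksquare$

For a polynomial $g(x)=\sum_mg_mx^m$ and a function $f$ on $\mathbb Z^d$, write $(g*f)(t)=\sum_mg_mf(t-m)$. Let $h(t)=\max_{\theta\in\Theta}\langle\theta,t\rangle$, so that $W^t\le e^{h(t)}$ for $W\in\mathcal W$.

**Lemma 3.** *Given finitely many polynomials that are positive on $\mathcal G$, there are constants $\eta,c,C>0$ and a function $f:\mathbb Z^d\to(0,\infty)$ such that*

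$$f(t)\le e^{-h(t)-\eta\|t\|}$$

*and $cf\le g*f\le Cf$ for each of the given polynomials $g$.*

*Proof.* Let $\Theta_\eta$ be the closed $\eta$-neighbourhood of $\Theta$. Choose $\eta$ so that the polynomials are positive on $\exp\Theta_\eta$. The support function of $\Theta_\eta$ is $h_\eta(t)=h(t)+\eta\|t\|$. It is convex and Lipschitz, and its gradient lies in $\Theta_\eta$ almost everywhere.

Fix a smooth, even, compactly supported probability density $\phi$ on $\mathbb R^d$. Let $\psi$ be the convolution of $h_\eta$ with $\rho^{-d}\phi(\cdot/\rho)$. Jensen's inequality gives $\psi\ge h_\eta$. Convexity of $\Theta_\eta$ gives $\nabla\psi\in\Theta_\eta$. Placing one derivative on $\phi$ shows that the Hessian of $\psi$ is $O(1/\rho)$, uniformly.

Put $f=e^{-\psi}$. By Taylor's formula, uniformly in $t$,

$$\frac{(g*f)(t)}{f(t)}=\sum_mg_m\,e^{\langle\nabla\psi(t),m\rangle+O(1/\rho)}=g\big(e^{\nabla\psi(t)}\big)+O(1/\rho).$$

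A sufficiently large $\rho$ finishes the proof. $\blacksquare$

Apply Lemma 3 to the $a_u$, the $b_{uv}$, and the right-hand sides of (6). Put

$$A_u=a_u*f,\qquad A=\sum_uA_u,\qquad B_{uv}=b_{uv}*f.$$

Convolving (6) with $f$ gives, for all $v$ and all $y\in\mathbb Z^d$,

$$\frac1{P_V(v)}\sum_uA_u(y-e_{uv})+\sum_uB_{uv}(y)=A(y)+\sum_{u',v'}B_{u'v}(y-e_{u'v'})=:N_v(y). \tag{8}$$

All terms are positive. The ratios $A_u/A$ and $A/N_v$ are bounded below by a positive constant.

*Proposed Encoder.* The encoder keeps a state $t\in\mathbb Z^d$. One channel use proceeds as follows.

1. Send $u$ with probability $A_u(t)/A(t)$, and observe the output $v$.
2. Set $y\gets t+e_{uv}$.
3. With probability $A(y)/N_v(y)$, halt and take $y$ as the new state. Otherwise set $y\gets y-e_{u'v'}$, where the pair $(u',v')$ has probability $B_{u'v}(y-e_{u'v'})/N_v(y)$, and repeat this step.

Thus the encoder records each observation and then forgets a random number of observations. The entries of the state may be negative. No probability above depends on $W$.

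For $W\in\mathcal W$, define

$$\pi_W(t)=\frac{A(t)W^t}{\zeta_W},\qquad \zeta_W=\sum_tA(t)W^t .$$

By Lemma 3, $A(t)W^t=O(e^{-\eta\|t\|})$, so $\sup_{W\in\mathcal W}\zeta_W<\infty$.

**Lemma 4.** *Let $W\in\mathcal W$. If the state has law $\pi_W$, then the output has law $P_V$, and the new state has law $\pi_W$ and is independent of the output.*

*Proof.* Fix $v$. The probability that the output is $v$ and that step 2 gives $y$ is $P_V(v)\mu(y)/\zeta_W$, where

$$\mu(y)=\frac{W^y}{P_V(v)}\sum_uA_u(y-e_{uv}).$$

Let $M$ be the substochastic kernel of the non-halting moves in step 3. Put $\nu(y)=N_v(y)W^y$, which is summable by Lemma 3. Because the rows of $W$ sum to one,

$$(\nu M)(y)=\sum_{u',v'}B_{u'v}(y)\,W^{y+e_{u'v'}}=W^y\sum_{u'}B_{u'v}(y).$$

Hence (8) says that $\nu=\mu+\nu M$.

The halting probability is bounded below, so the mass of $\nu M^j$ tends to zero and $\nu=\sum_{j\ge0}\mu M^j$. Starting from $\mu$, the mass that halts at $y$ is therefore

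$$\nu(y)\frac{A(y)}{N_v(y)}=A(y)W^y.$$

So the output is $v$ and the new state is $y$ with probability $P_V(v)\pi_W(y)$. $\blacksquare$

By induction, an initial state with law $\pi_W$ makes the entire output i.i.d. with law $P_V$. Lemma 5 in the appendix draws such a state during a warm-up with uniformly exponential tails. This gives the perfect encoder.

The stationary output law is a mixture over the initial state. The encoder started at $t=0$ therefore satisfies

$$\mathbb P_W(v^n)\le \frac{P_V^n(v^n)}{\pi_W(0)}=\frac{\zeta_W}{A(0)}\,P_V^n(v^n), \tag{9}$$

and so it is dominated.

It remains to control the rate. Every transition $t\to t\pm e_{uv}$ has positive probability, so the state chain is irreducible. It has the stationary law $\pi_W$, so it is positive recurrent. Its stationary input law is

$$\frac1{\zeta_W}\sum_tA_u(t)W^t=\frac{a_u(W)}{\sum_{u'}a_{u'}(W)}=P^W(u).$$

The ergodic theorem and the strong law for bounded martingale differences give, from every initial state,

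$$T_n(u,v)/n\to P^W(u)W_{uv}\quad\text{almost surely.} \tag{10}$$

Lemma 6 in the appendix now converts the encoder started at any fixed state into one with the same output law and rate at most $I(P^W,W)\le R^*(W)+\varepsilon$.

For the perfect encoder, we make this conversion for the state that the warm-up delivers. The warm-up reads a finite mean number of flips. The uniform bound $\mathbb E[K_n]\le C_0n$ in Lemma 6 lets us average the rate bound over the initial state, by Fatou's lemma.

Finally, if $|\mathcal U|=|\mathcal V|$, each $W\in\mathcal W$ is invertible. Then $P^W$ is the only feasible point of (1), and Theorem 1 shows that the rate equals $R^*(W)$. $\blacksquare$

### D. Proof of Theorem 3

The lower bound is (5). For the upper bound, fix $\gamma>\Gamma$. For each point of $\mathcal G$, some strictly positive $P$ satisfies $Px<\gamma P_V$ in a neighbourhood of that point. Gluing as in Lemma 2 gives polynomials $a_u$ such that the $a_u$ and the polynomials

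$$\gamma P_V(v)\sum_ua_u-\sum_ua_ux_{uv},\qquad v\in\mathcal V,$$

are all positive on $\mathcal G$. Lemma 3 then gives positive functions $A_u=a_u*f$, with sum $A$, such that

$$\sum_uA_u(y-e_{uv})\le\gamma P_V(v)A(y).$$

Let the encoder send $U_{n+1}=u$ with probability $A_u(T_n)/A(T_n)$. Induction on $n$ gives

$$\mathbb P_W(V^n=v^n,\ T_n=t)\le\gamma^nP_V^n(v^n)\,\frac{A(t)W^t}{A(0)} .$$

Summing over $t$ shows that $\mathbb P_W(v^n)\le C\gamma^nP_V^n(v^n)$, with $C$ independent of $W\in\mathcal W$ and $n$. Let $\gamma\downarrow\Gamma$. $\blacksquare$

### E. Proof of Theorem 4

*Neighbourhoods.* Let $W_0$ be regular, and construct $G$ for $x_0=W_0$ as in Case 1 of Lemma 2. Let $\mathcal W$ consist of the channels with $\|\ln W-\ln W_0\|\le\delta$. Every $x\in\mathcal G$ obeys the same inequality.

If $\delta$ is small and $Q$ is close to $P_V$, the vector $p=Q(Gx)^{-1}G$ is positive for all $x\in\mathcal G$. It satisfies $px=Q$, so

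$$\sum_up_u\ge\sum_up_us_u(x)=1.$$

Normalizing $p$ gives a distribution $P$ with $Px\le Q$. Hence $P_V$ is in the interior of $\mathcal P(\mathcal W)$.

*One encoder for all regular channels.* Cover the regular channels by the interiors $\mathcal O_1,\mathcal O_2,\dots$ of countably many such neighbourhoods. Let $\mathscr E_j$ be the encoder of Section IV-C for the $j$th neighbourhood, started at $t=0$ and taken before the conversion of Lemma 6. On $\mathcal O_j$ it satisfies (9) and (10). It sends each input with conditional probability at least some $c_j>0$. Let $\mathscr E_0$ send uniform inputs.

Write $T_n(u)=\sum_vT_n(u,v)$. Let $\mathcal C_n$ be the set of stochastic matrices $W'$ with

$$|T_n(u,v)-T_n(u)W'_{uv}|\le n^{2/3}\quad\text{for all }u,v .$$

Let $J_n$ be the least $j\ge1$ such that $c_j\ge n^{-1/6}$ and $\mathcal C_n\subset\mathcal O_j$. Put $J_n=0$ if there is no such $j$, and put $J_0=0$. The input $U_{n+1}$ is chosen by $\mathscr E_{J_n}$, which is started afresh whenever $J_n\ne J_{n-1}$.

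Fix a regular $W$, and let $j^*$ be the least index with $W\in\mathcal O_{j^*}$. For $n\ge|\mathcal U|^6$, each of the first $n$ inputs takes any given value with conditional probability at least $n^{-1/6}$. By Azuma's inequality, outside an event of probability $O(e^{-n^{1/3}/2})$,

$$W\in\mathcal C_n\qquad\text{and}\qquad\min_uT_n(u)\ge n^{5/6}-n^{2/3}.$$

When both hold, $\mathcal C_n$ has diameter $O(n^{-1/6})$. It is then contained in $\mathcal O_{j^*}$ for large $n$. It is contained in no $\mathcal O_j$ with $j<j^*$, because it contains $W$. So $J_n=j^*$ for large $n$ outside the exceptional event.

Let $\tau$ be the least time from which $J_n=j^*$ forever. The probability bound above gives $\mathbb E[\tau]<\infty$, and hence $H(\tau)<\infty$.

On the event $\{\tau=m\}$, the trajectory agrees with the one obtained by starting $\mathscr E_{j^*}$ at time $m$ and never interrupting it. This has two consequences. By (9), the hypothesis of Lemma 1 holds, so $D_n=D(P_{V^n}\|P_V^n)$ is bounded. Also (10) holds, so Lemma 6 gives the stated rate without changing the output law.

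Finally, since the reference measure is a product,

$$D\big(P_{V_{m+1}^n}\big\|P_V^{n-m}\big)\le D_n-D_m.$$

The sequence $(D_n)$ is nondecreasing and bounded, so the right-hand side tends to zero as $m\to\infty$, uniformly in $n>m$. $\blacksquare$

## V. Conclusion and Discussion

For a known channel, feedback leaves the resolution unchanged [4]. For an unknown channel with positive entries, it can take the place of knowing the channel, at a rate arbitrarily close to the resolution. Bounded divergence requires only that the true channel be regular. Exactness is a property of the whole family, decided by its geometric means. The perfect encoder does not achieve it by learning the channel: its state is stationary, and what it knows about $W$ stays the same forever.

The warm-up in Definition 2 is discarded together with its length, and in general this cannot be avoided. The quantity

$$\mathbb P_W(\tau=m,V_{m+1}=v)-P_V(v)\,\mathbb P_W(\tau=m)$$

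is a polynomial in $W$. If it vanishes on an open set of channels, it also vanishes at a channel whose rows all equal some $Q\ne P_V$. If this holds for every $v$, then $\tau=m$ has probability zero. So over a family with nonempty interior, $\tau$ cannot be independent of the subsequent output.

We have not decided targets on the boundary of $\mathcal P(\mathcal W)$, nor treated channels with zero entries. When $|\mathcal U|>|\mathcal V|$, we do not know whether $\varepsilon$ can be removed from the rates. The divergence bound in Theorem 4 depends on $W$, and its best possible size is also open.

## Appendix

The warm-up uses the following result of Nacu and Peres [10, Theorem 2 and Proposition 21]. Let $\varphi:J\to(0,1)$ be real analytic on a closed interval $J\subset(0,1)$. From independent tosses of a coin of unknown bias $p\in J$, one can simulate a coin of bias exactly $\varphi(p)$. The number of tosses has an exponential tail, uniformly in $p$.

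We call a procedure *fast* if its number of channel uses has an exponential tail, uniformly over $\mathcal W$. Suppose a procedure makes calls to finitely many fast procedures, and the number of calls has a uniformly exponential tail. Then it is fast. Indeed, a total above $n$ requires either more than $\delta n$ calls or a cost above $n$ for the first $\delta n$ calls. For small $\delta$, both events are exponentially unlikely.

**Lemma 5.** *There is a fast procedure, independent of $W$ and reading a finite mean number of flips, whose result has law $\pi_W$ under every $W\in\mathcal W$.*

*Proof.* Choose $w>0$ with $w\le W_{uv}\le1-w$ throughout $\mathcal W$. One channel use gives a coin of bias $W_{uv}$. The cited theorem then gives a fast coin of bias $w/(2W_{uv})$.

Fix $m\in\mathbb Z^d$. Multiplying such coins and one fair coin gives a fast coin of bias $\beta W^m\le\frac12$, with $\beta>0$ known. This bias is bounded away from zero and is at most $\beta e^{h(m)}$. Applying the cited theorem to a linear function gives a fast coin of bias

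$$W^me^{-h(m)-1}. \tag{11}$$

We will need (11) for only finitely many $m$. Put

$$\kappa=\sqrt d\,\max_{\theta\in\Theta}\|\theta\|,\qquad L=2(\kappa+1)/\eta.$$

For $t\in\mathbb Z^d$, let $r=\lfloor\|t\|/L\rfloor+1$ and

$$m_i=\lfloor it/r\rfloor-\lfloor(i-1)t/r\rfloor,\qquad 1\le i\le r,$$

with floors taken componentwise. Then $\sum_im_i=t$ and $\|m_i-t/r\|\le\sqrt d$. Hence $\|m_i\|\le L+\sqrt d$ and $h(m_i)\le h(t)/r+\kappa$. It follows that

$$\Lambda(t):=\sum_{i\le r}\big(h(m_i)+1\big)\le h(t)+\tfrac\eta2\|t\|+\kappa+1 .$$

By Lemma 3, $A(t)e^{\Lambda(t)}=O(e^{-\eta\|t\|/2})$. Normalize these weights to a distribution, which does not depend on $W$.

Draw $t$ from this distribution and toss the coins (11) for $m_1,\dots,m_r$. Accept $t$ if all show heads, and otherwise start again. The acceptance probability given $t$ is $W^te^{-\Lambda(t)}$, so the accepted point has law $\pi_W$.

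The number $r$ has an exponential tail. Each round succeeds with probability at least $e^{-1}$ times the proposal probability of $t=0$. The procedure is therefore fast. The proposal has finite entropy, so the mean number of flips is finite. $\blacksquare$

The last lemma returns to the tape those flips that the record of the transmission does not determine. It uses Elias's extractor [17]. For the reuse of leftover randomness in simulation, see also [18].

**Lemma 6.** *For every encoder there is another with the following properties.*

1. *For every $W$ and $n$, the pair $(T_n,V^n)$ has the same law under both encoders.*
2. *$\mathbb E_W[K_n]\le C_0n$, where $C_0$ depends only on $|\mathcal U|$.*
3. *If under $W$ we have $T_n(u,v)/n\to P(u)W_{uv}$ in probability, with $PW=P_V$, then the rate under $W$ is at most $I(P,W)$.*

*Proof.* By (2), the conditional law of $U_{n+1}$ given $(T_n,V^n)$ does not depend on $W$. Drawing each input from this law preserves the law of $(T_n,V^n)$, by induction. The new encoder makes these draws by the method of [16].

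Divide time into blocks. Block $j$ has length $j$ and ends at time $n_j=j(j+1)/2$. Suppose it reads a string $\omega_j$ of length $\ell_j$. At the end of the block, list all strings of length $\ell_j$ which, given $T_{n_{j-1}}$ and $V^{n_j}$, would have been exactly the string read in the block and would have led to the same table $T_{n_j}$.

Split the list, by a fixed rule, into parts whose sizes are distinct powers of two. If $\omega_j$ lies in the part of size $2^{r_j}$, put its $r_j$-bit index within that part at the front of the tape. Returned bits are read before fresh ones and are not counted again in $K_n$.

Define the record and the net consumption by

$$\mathcal D_j=\big(V^{n_j},(T_{n_i},\ell_i,r_i)_{i\le j}\big),\qquad S_j=\sum_{i\le j}(\ell_i-r_i).$$

We claim that, given $\mathcal D_j$, the tape consists of independent fair bits, and that

$$\mathbb P_W(\mathcal D_j)=2^{-S_j}W^{T_{n_j}} . \tag{12}$$

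Assume this for $j-1$. Given $\mathcal D_{j-1}$, each string in the list occurs jointly with the observed outputs with the same probability, $2^{-\ell_j}W^{T_{n_j}-T_{n_{j-1}}}$. The unread tape is fair and independent of them. The record $\mathcal D_j$ singles out one part of $2^{r_j}$ such strings, so the index is uniform and (12) holds for $j$.

Every draw is thus made with bits that are fair given the current table and the past outputs. Properties 1 and 2 follow.

For property 3, put

$$\imath_n=\sum_{u,v}T_n(u,v)\log\frac{W_{uv}}{P_V(v)},\qquad Q(\mathcal D_j)=P_V^{n_j}(V^{n_j})\prod_{i\le j}(i+1)^{-d}(\ell_i+2)^{-3}.$$

The table increment in block $i$ has at most $(i+1)^d$ values, and $0\le r_i\le\ell_i$. Hence $Q$ has total mass at most one, and $\mathbb E[Q(\mathcal D_j)/\mathbb P_W(\mathcal D_j)]\le1$. By (12),

$$S_j=\imath_{n_j}+\log\frac{Q(\mathcal D_j)}{\mathbb P_W(\mathcal D_j)}+\sum_{i\le j}\big[d\log(i+1)+3\log(\ell_i+2)\big]. \tag{13}$$

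Let time $n$ fall in block $J$, so that $J=O(\sqrt n)$. The number of fresh flips satisfies

$$K_n\le\max_{j\le J}\,(S_{j-1}+\ell_j).$$

By Jensen's inequality, the maximum over $j<J$ of the middle term of (13) has mean at most $\log J$. The last term has mean $O(J\log J)$. Also

$$\mathbb E\Big[\max_{j\le J}\ell_j\Big]\le\Big(\sum_{j\le J}\mathbb E[\ell_j^2]\Big)^{1/2}=O(J^{3/2}).$$

Consequently,

$$\mathbb E[K_n]\le\mathbb E\Big[\max_{m\le n}\imath_m\Big]+O(n^{3/4}).$$

By property 1, $\imath_m/m\to I(P,W)\ge0$ in probability. The increments of $\imath_m$ are bounded. Comparing with a grid of spacing $\delta n$ and letting $\delta\downarrow0$ gives $\mathbb E[\max_{m\le n}\imath_m]/n\to I(P,W)$. $\blacksquare$
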